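# The global minimizer of a shallow neural network by one orthogonal projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the regularized training problem for a shallow neural network in the integral representation, with the error measured in a reproducing kernel Hilbert space (RKHS). Sonoda et al. (2018) stated that the global minimizer is a ridgelet transform of the data multiplied by $(1+\beta)^{-1}$, where $\beta$ is the regularization parameter. As printed, that statement is false, even for one neuron. Keeping all of its hypotheses and the same loss, we prove that the minimizer is a ridgelet transform taken in a different, explicit RKHS. The proof consists of one orthogonal projection. By a second short argument, we prove the printed formula under a condition that is both necessary and sufficient.

## 1 INTRODUCTION

Backpropagation (BP) training is non-convex in the hidden parameters of a network. It becomes a quadratic problem when the sum over neurons is replaced by an integral. The main theorem of Sonoda et al. (2018, Theorem 3.9) expresses the solution of this problem by a ridgelet transform. Their route is to determine the null space, image, continuity and adjoint of the network operator, and then to invert a Tikhonov operator.

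In this paper, we treat the residual as a second unknown. Training then asks for the shortest vector in an affine subspace, and the ridgelet transform can be read off from that vector. The same calculation corrects the formula.

### 1.1 Integral Representation

Fix a Borel measure $\lambda$ on $\mathbb R^m\times\mathbb R$, and put $\mathcal G=L^2(\lambda)$. For a Borel function $\phi:\mathbb R\to\mathbb C$, write $\phi_x(a,b)=\phi_{a,b}(x)=\phi(a\cdot x-b)$. The network with activation $\sigma$ and coefficient function $\gamma\in\mathcal G$ is

$$
S[\gamma](x):=\int\gamma(a,b)\,\sigma(a\cdot x-b)\,d\lambda(a,b). \tag{1}
$$

### 1.2 Ridgelet Transform

Let $\rho$ be a second function, called the ridgelet function, and write $k^{\phi\psi}(x,y):=\langle\phi_x,\psi_y\rangle_{\mathcal G}$. Our standing assumption is exactly that of Sonoda et al. (2018):

**(A)** $\sigma_x,\rho_x\in\mathcal G$ for every $x\in\mathbb R^m$, and $k^{\sigma\rho}$ is a positive definite kernel.

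Let $H^{\sigma\rho}$ be the RKHS of $k^{\sigma\rho}$. The ridgelet transform on this space with respect to $\phi$ is

$$
R^{\sigma\rho}_\phi[f](a,b):=\langle f,\phi_{a,b}\rangle_{\sigma\rho}. \tag{2}
$$

See §3.2 for its meaning when $\phi_{a,b}\notin H^{\sigma\rho}$.

### 1.3 BP in the Integral Representation

Given $f\in H^{\sigma\rho}$ and $\beta>0$, the problem is to minimize

$$
L[\gamma;f,\beta]:=\|S[\gamma]-f\|_{\sigma\rho}^2+\beta\|\gamma\|_{\mathcal G}^2 \tag{3}
$$

over $\gamma\in\mathcal G$, with $L=\infty$ when $S[\gamma]\notin H^{\sigma\rho}$. The printed theorem asserts that (A) implies

$$
\operatorname*{argmin}_{\gamma\in\mathcal G}L[\gamma;f,\beta]=\frac1{1+\beta}R^{\sigma\rho}_\rho[f]. \tag{4}
$$

We call (4) the *shrinkage formula*. It cannot be proved under (A) alone, because §2 gives counterexamples.

### 1.4 Main Result

Under (A) alone, we prove in Theorem 3.1 that

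$$
\operatorname*{argmin}_{\gamma\in\mathcal G}L[\gamma;f,\beta]=R^{\sigma\tau}_\sigma[f],\qquad \tau:=\sigma+\beta\rho. \tag{5}
$$

When $\rho=\sigma$, this is (4). In Theorem 3.2, we prove that (4) holds for all $f$ if and only if

$$
k^{\rho\rho}=k^{\sigma\rho},\quad\text{and every }\rho_x\text{ lies in the closed span of }\{\sigma_y\}_{y\in\mathbb R^m}. \tag{6}
$$

Thus, we obtain the printed theorem for every triplet $(\sigma,\rho,\lambda)$ for which it is true, and the correct minimizer for all the others.

### 1.5 Related Works

Integral representations and ridgelet transforms were developed by Barron (1993), Murata (1996) and Candès (1998). The authors of the theorem under study later changed its setting. Sonoda et al. (2019) measure the error in $L^2$ of the data distribution, and obtain an implicitly defined ridgelet kernel from the Tikhonov formula. Sonoda, Ishikawa and Ikeda (2021) obtain an asymptotic formula for periodic activations. Sonoda, Ishikawa and Ikeda (2026) describe the null space of $S$ and the minimum norm solution for data in $L^2(\mathbb R^m)$. The null elements that we use in §2.2 are of the kind studied there, and go back to Sonoda and Murata (2017). We know of no earlier statement of the criterion (6).

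The ideas behind our proof are classical. Projection in a direct sum is the device by which Aronszajn (1950) treated sums of kernels. The isometry between an RKHS and the span of its features underlies Saitoh's theory of linear transforms (Saitoh, 1994). The closest earlier work is by Nashed and Wahba (1974), who solved regularization problems with an RKHS error norm through a sum of kernels. Formula (5) is the counterpart of their solution for $S$. For finite samples, it is also well known that ridge regression is minimum norm interpolation with extra features (see, e.g., Muthukumar et al., 2019).

We do not invoke any of these results. Working directly with pairs of a coefficient and a residual makes it unnecessary to identify the image of $S$ first and to apply a sum theorem afterwards.

## 2 MOTIVATING EXAMPLES

### 2.1 One Neuron

Let $\lambda$ be the unit mass at $(0,0)$, let $\sigma(0)=1$, and let $\rho=2\sigma$. Then $\mathcal G=\mathbb C$ and $k^{\sigma\rho}\equiv2$, so (A) holds. The space $H^{\sigma\rho}$ consists of the constants, with $\|c\|_{\sigma\rho}^2=|c|^2/2$. For $f\equiv2$ and $\beta=1$,

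$$
L[\gamma]=\tfrac12|\gamma-2|^2+|\gamma|^2,\qquad R^{\sigma\rho}_\rho[f]=2.
$$

Formula (4) proposes $\gamma=1$, with loss $3/2$. The minimizer is $\gamma=2/3$, with loss $4/3$. This agrees with (5), since $k^{\sigma\tau}\equiv3$ and $\langle 2,1\rangle_{\sigma\tau}=2/3$.

The example locates the gap in the original proof. Equation (15) of Sonoda et al. (2018) takes $S^*S$ to be a projection, whereas here $S^*S=1/2$.

### 2.2 A Normalized Ridgelet Function

Normalizing $\rho$ does not remove the problem. Let $d\lambda=\mu(a)\,da\,db$ with a Gaussian density $\mu$. Take Schwartz functions $\sigma,\eta$ of unit $L^2$ norm whose Fourier transforms have disjoint supports, and put $\rho=\sigma+\eta$. Then $\int\sigma\overline\rho=1$ and $\widehat\sigma\,\overline{\widehat\rho}\ge0$, as in Theorem 4.3 of Sonoda et al. (2018).

Plancherel's theorem in $b$ gives $\langle\sigma_x,\eta_y\rangle_{\mathcal G}=0$ for all $x,y$. Hence $k^{\sigma\rho}=k^{\sigma\sigma}$, and (A) holds. For $f=k^{\sigma\rho}(\cdot,x)$, formula (4) proposes $(\overline{\sigma_x}+\overline{\eta_x})/(1+\beta)$. Deleting $\overline{\eta_x}$ leaves the network unchanged and strictly lowers the penalty.

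## 3 THEORY

We assume (A). Inner products are linear in the first argument, and a positive definite kernel may have singular Gram matrices.

### 3.1 Spaces of Coefficients and Data

Write $k_y:=k(\cdot,y)$, and let $\mathcal G^\sigma$ be the closed span of $\{\overline{\sigma_x}\}_x$ in $\mathcal G$. By the definitions,

$$
S[\gamma](x)=\langle\gamma,\overline{\sigma_x}\rangle_{\mathcal G},\qquad
S[\overline{\phi_y}]=k^{\sigma\phi}_y,\qquad
\operatorname{Ker}S=(\mathcal G^\sigma)^\perp. \tag{7}
$$

Of an RKHS with kernel $k$, we use only the defining properties: the $k_x$ span a dense subspace, and $\langle g,k_x\rangle=g(x)$. If vectors $v_x$ in a Hilbert space satisfy $\langle v_y,v_x\rangle=k(x,y)$, then $k$ is positive definite, and for finite sums

$$
\Big\|\sum_jc_jv_{x_j}\Big\|^2=\sum_{i,j}\overline{c_i}\,c_j\,k(x_i,x_j)=\Big\|\sum_jc_jk_{x_j}\Big\|^2. \tag{8}
$$

Hence $k_x\mapsto v_x$ extends to a unitary map from the RKHS onto the closed span of the $v_x$.

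### 3.2 Ridgelet Transform on RKHS

By the reproducing property, (2) prescribes

$$
R^{\sigma\rho}_\phi[k^{\sigma\rho}_x]=\overline{\phi_x}. \tag{9}
$$

A ridge function $\phi_{a,b}$ need not belong to the RKHS. We therefore understand $R^{\sigma\rho}_\phi$ as the bounded linear map $H^{\sigma\rho}\to\mathcal G$ determined by (9), which is also the rule by which Sonoda et al. (2018) compute it. Its existence, where needed, is part of our conclusions. The same convention applies with $\tau$ in place of $\rho$.

This map agrees with (2) at almost every $(a,b)$ for which $\phi_{a,b}$ lies in the RKHS. Indeed, the two agree on finite combinations of kernels. For general $f$, approximate by such combinations and pass to a subsequence whose images converge almost everywhere.

### 3.3 Integral Representation of Global Minimizer

**Theorem 3.1 (Main Result).** *Assume (A). Let $\beta>0$ and $\tau=\sigma+\beta\rho$. Then $k^{\sigma\tau}$ is positive definite, $H^{\sigma\rho}\subset H^{\sigma\tau}$, and $R^{\sigma\tau}_\sigma$ exists. For every $f\in H^{\sigma\rho}$, the unique minimizer of (3) is $R^{\sigma\tau}_\sigma[f]$, and the minimum is $\beta\|f\|_{\sigma\tau}^2$.*

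If $\rho=\sigma$, then $k^{\sigma\tau}_x=(1+\beta)k^{\sigma\sigma}_x$, so (9) gives $R^{\sigma\tau}_\sigma=(1+\beta)^{-1}R^{\sigma\sigma}_\sigma$. The shrinkage factor is thus a rescaling of the kernel. The next theorem determines all the cases in which (4) is valid.

**Theorem 3.2 (Shrinkage Formula).** *Assume (A).*

*(i) If (6) holds, then $R^{\sigma\rho}_\rho$ exists, and (4) gives the unique minimizer for every $f\in H^{\sigma\rho}$ and $\beta>0$.*

*(ii) Conversely, suppose that for some $\beta>0$, formula (4) holds for each $f=k^{\sigma\rho}_x$. That is, $\overline{\rho_x}/(1+\beta)$ minimizes $L[\,\cdot\,;k^{\sigma\rho}_x,\beta]$ for every $x$. Then (6) holds.*

Condition (6) always holds for $\rho=\sigma$, and it can hold for other nonzero $\rho$. For example, let $m=1$, let $\lambda$ be the uniform probability measure on $\{1\}\times[0,2\pi]$, and take $\sigma=1+\cos$ and $\rho=\cos$. Both kernels in (6) equal $\frac12\cos(x-y)$, and $\rho_x=(\sigma_x-\sigma_{x+\pi})/2$.

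### 3.4 Proof of Main Result

Give $E:=\mathcal G\times H^{\sigma\rho}$ the Hilbert norm $\|(\gamma,r)\|_E^2:=\|\gamma\|_{\mathcal G}^2+\beta^{-1}\|r\|_{\sigma\rho}^2$. Put $v_x:=(\overline{\sigma_x},\,\beta k^{\sigma\rho}_x)$, and let $M$ be the closed span of these vectors. Then

$$
\langle(\gamma,r),v_x\rangle_E=S[\gamma](x)+r(x). \tag{10}
$$

In particular, $\langle v_y,v_x\rangle_E=k^{\sigma\sigma}(x,y)+\beta k^{\sigma\rho}(x,y)=k^{\sigma\tau}(x,y)$. By (8), this kernel is positive definite, and $k^{\sigma\tau}_x\mapsto v_x$ extends to a unitary map $V:H^{\sigma\tau}\to M$. The first component of $V$ sends $k^{\sigma\tau}_x$ to $\overline{\sigma_x}$, so it is $R^{\sigma\tau}_\sigma$.

By (10), the solutions $w\in E$ of

$$
\langle w,v_x\rangle_E=f(x)\qquad(x\in\mathbb R^m)
$$

are exactly the pairs $w=(\gamma,f-S[\gamma])$ with $L[\gamma]<\infty$, and for these pairs $L[\gamma]=\beta\|w\|_E^2$. One solution is $(0,f)$, so the solution set is $(0,f)+M^\perp$. Its unique shortest element is the orthogonal projection of $(0,f)$ onto $M$. Write this element as $Vg$, with $g\in H^{\sigma\tau}$. Then

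$$
g(x)=\langle g,k^{\sigma\tau}_x\rangle_{\sigma\tau}=\langle Vg,v_x\rangle_E=f(x).
$$

Hence $f\in H^{\sigma\tau}$, and the unique minimizer is the first component $R^{\sigma\tau}_\sigma[f]$ of $Vf$. The minimum is $\beta\|Vf\|_E^2=\beta\|f\|_{\sigma\tau}^2$. ∎

### 3.5 Proof of Shrinkage Formula

This proof is independent of §3.4.

(i) By (6) and (8), $R:=R^{\sigma\rho}_\rho$ exists and is an isometry into $\mathcal G^\sigma$. We have $S[Rg](x)=g(x)$ for all $g\in H^{\sigma\rho}$, because both sides are continuous linear functionals of $g$ and agree on the kernels by (7).

Let $L[\gamma]<\infty$ and $g:=S[\gamma]$. Then $\gamma-Rg$ lies in $\operatorname{Ker}S$, so it is orthogonal to $Rg$. Therefore,

$$
\begin{aligned}
L[\gamma]&=\|g-f\|_{\sigma\rho}^2+\beta\|g\|_{\sigma\rho}^2+\beta\|\gamma-Rg\|_{\mathcal G}^2\\
&=(1+\beta)\Big\|g-\frac f{1+\beta}\Big\|_{\sigma\rho}^2+\beta\|\gamma-Rg\|_{\mathcal G}^2+\frac\beta{1+\beta}\|f\|_{\sigma\rho}^2.
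\end{aligned}
$$

The first two terms of the last line both vanish if and only if $\gamma=Rf/(1+\beta)$.

(ii) Let $f=k^{\sigma\rho}_x$ and $\gamma=\overline{\rho_x}/(1+\beta)$, so that $S[\gamma]-f=-\beta f/(1+\beta)$. For $t\in\mathbb C$ and $h\in\mathcal G$ with $S[h]\in H^{\sigma\rho}$,

$$
L[\gamma+th]-L[\gamma]=\frac{2\beta}{1+\beta}\operatorname{Re}\Big[t\big(\langle h,\overline{\rho_x}\rangle_{\mathcal G}-S[h](x)\big)\Big]+O(|t|^2).
$$

Minimality forces $\langle h,\overline{\rho_x}\rangle_{\mathcal G}=S[h](x)$. Taking $h=\overline{\rho_y}$ gives $k^{\rho\rho}=k^{\sigma\rho}$. Taking all $h\in\operatorname{Ker}S$ gives $\overline{\rho_x}\in\mathcal G^\sigma$. These are the two parts of (6). ∎

## 4 FURTHER INVESTIGATIONS WITH SEPARABLE $\lambda$

The proofs of the main theorems are now complete. We apply them to the case $d\lambda=\mu(a)\,da\,db$, where $\mu$ is a probability density. Here (A) entails $\sigma,\rho\in L^2(\mathbb R)$. We use the convention $\widehat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$, extended to tempered distributions. Following Sonoda et al. (2018, §4), put

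$$
p^{\sigma\phi}(\xi):=(2\pi)^{m-1}\int_{\mathbb R}\widehat\sigma(\zeta)\,\overline{\widehat\phi(\zeta)}\,|\zeta|^{-m}\mu(\xi/\zeta)\,d\zeta.
$$

**Theorem 4.1.** *Under (A), the minimizer of (3) is*

$$
\gamma^*(a,b)=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat f(\zeta a)\,\overline{\widehat\sigma(\zeta)}}{p^{\sigma\sigma}(\zeta a)+\beta\,p^{\sigma\rho}(\zeta a)}\,e^{ib\zeta}\,d\zeta. \tag{11}
$$

*The integral is an inverse Fourier transform in $L^2(\mathbb R)$ for $\mu$-almost every $a$. The quotient is read as zero where its denominator vanishes.*

**Theorem 4.2.** *Assume (A) and that $\mu>0$ almost everywhere. Then (4) holds for all $f$ if and only if $\rho=\sigma$ or $\rho=0$ in $L^2(\mathbb R)$.*

Both proofs are in Appendix A.

## 5 CONCLUSION

The global minimizer is a ridgelet transform under precisely the hypotheses of Sonoda et al. (2018), although in general it is not the transform that they stated.

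### 5.1 Contributions

(a) We obtained existence, uniqueness, the minimizer and the minimum from one projection. The proof needs no continuity theorem for $S$, no description of its image, no adjoint, and no operator square root or resolvent.

(b) We disproved the shrinkage formula in its printed generality, and proved it under the necessary and sufficient condition (6).

(c) We gave the minimizer in Fourier form for separable $\lambda$.

### 5.2 Discussions

The loss (3) depends on $\rho$ only through $k^{\sigma\rho}$, so the minimizer must do the same. Formula (5) has this property, and §2.2 shows that (4) does not. In (5), the activation $\sigma$ serves as the analyzing function, while $\rho$ only determines how the residual is weighted. Our results concern the convex problem (3), and do not address whether BP on a finite network reaches its solution.

## A PROOFS

### A.1 Theorem 4.1

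Let $\gamma^\sharp(a,\zeta)$ be the Fourier transform of $\gamma$ in $b$, and put $e_x(\xi):=e^{-ix\cdot\xi}$. For $\phi\in L^2(\mathbb R)$, we have $(\overline{\phi_x})^\sharp(a,\zeta)=e_x(\zeta a)\overline{\widehat\phi(\zeta)}$. Since $\widehat\sigma\,\overline{\widehat\phi}$ is integrable, so is $p^{\sigma\phi}$. Plancherel's theorem, Fubini's theorem and the substitution $\xi=\zeta a$ give

$$
k^{\sigma\phi}(x,y)=(2\pi)^{-m}\int p^{\sigma\phi}(\xi)\,e^{i\xi\cdot(x-y)}\,d\xi. \tag{12}
$$

By Bochner's theorem, a continuous positive definite function is the Fourier transform of a finite positive measure. Together with uniqueness of Fourier transforms, this gives $p^{\sigma\rho}\ge0$ almost everywhere. Hence $q:=p^{\sigma\sigma}+\beta p^{\sigma\rho}\ge p^{\sigma\sigma}\ge0$.

Write $L^2_p:=L^2((2\pi)^{-m}p\,d\xi)$, and define $J$ by

$$
(Ju)^\sharp(a,\zeta):=u(\zeta a)\,\overline{\widehat\sigma(\zeta)}.
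$$

The same substitution shows that $J:L^2_{p^{\sigma\sigma}}\to\mathcal G$ is an isometry. Thus $J$ is a contraction on $L^2_q$, and $Je_x=\overline{\sigma_x}$.

By (12) and (8), $k^{\sigma\tau}_x\mapsto e_x$ extends to an isometry $U:H^{\sigma\tau}\to L^2_q$. Comparing values on kernels gives $R^{\sigma\tau}_\sigma=JU$. For $u=Uf$, the function $uq$ is integrable by the Cauchy–Schwarz inequality, and

$$
f(x)=\langle u,e_x\rangle_{L^2_q}=(2\pi)^{-m}\int u(\xi)q(\xi)e^{ix\cdot\xi}\,d\xi.
$$

Hence $\widehat f=uq$. By Theorem 3.1, the minimizer is $J[\widehat f/q]$, which is (11). ∎

### A.2 Theorem 4.2

By Theorem 3.2, it suffices to decide when (6) holds. It clearly holds for $\rho=\sigma$ and for $\rho=0$.

Conversely, assume (6). If $\sigma=0$, then $\rho=0$, so let $\sigma\ne0$. The range of the isometry $J$ is closed and contains every $\overline{\sigma_x}$. It therefore contains $\overline{\rho_0}$. Since $\mu>0$, there is a function $u$ with

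$$
\overline{\widehat\rho(\zeta)}=u(\zeta a)\,\overline{\widehat\sigma(\zeta)}
$$

for Lebesgue-almost every $(a,\zeta)$. By Fubini's theorem, we can fix $\zeta\ne0$ such that $\widehat\sigma(\zeta)\ne0$ and the identity holds for almost every $a$. Then $u$ is constant almost everywhere, and so $\rho=c\sigma$ for some $c\in\mathbb C$. Finally, $k^{\rho\rho}(0,0)=k^{\sigma\rho}(0,0)$ gives $|c|^2=\overline c$. Thus $c=0$ or $c=1$. ∎
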